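# A CORRECTION AND A SHORT PROOF OF THE SECOND ORDER NECESSARY CONDITION FOR SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

The second order necessary condition of Chou, Hsia and Lee for set functions on a finite atomless measure space is false as stated. A short proof is given for the case of a zero multiplier. Whenever the condition is applied with a nonzero multiplier, rescaling one constraint is shown to preserve the hypotheses and destroy the conclusion. A corrected condition for twice differentiable data, in which the multiplier depends on the critical direction, is proved from the same elementary lemma.

## 1. Introduction

Let $(X,\mathscr A,\mu)$ be a finite atomless measure space. We study the problem

$$\text{minimize } F(\Omega)\ \text{ over } \Omega\in\mathscr A\quad\text{subject to } G_i(\Omega)\le 0,\ i=1,\dots,m, \tag{1}$$

where $F,G_1,\dots,G_m$ are real-valued. Morris [7] established a multiplier rule for (1), and Dorosiewicz [5] later obtained first order conditions for set functions from an extension of Lyapunov's convexity theorem. Chou, Hsia and Lee [4] introduced second derivatives in this setting. Their main result is a second order necessary condition [4, Theorem 3], restated below as Assertion A. Their argument rests on a weak* approximation lemma quoted from [7], two further lemmas, and an iterated limit.

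Our aim is a simpler proof. Assertion A cannot be proved at its stated strength, because it is false (Example 1). We prove it when the multiplier is zero (Theorem 1), and show that every application with a nonzero multiplier can be turned into a counterexample (Theorem 2). We then prove a corrected condition without that restriction (Theorem 3). We know of no earlier correction or alternative proof.

Section 2 contains the only lemma. It replaces a function with values in $[0,1]$ by a set having the same mass in each cell of a finite partition. The proofs of the necessary conditions use no weak* convergence, no iterated limit and no result from [4] or [7]. They also dispense with three assumptions of [4]: separability of $L_1(\mu)$ and two side conditions on the second derivative. Section 3 contains the optimality conditions.

The ideas have well-known sources. Matching masses cell by cell is the chattering device of relaxed control, and here it takes the place of Morris's lemma. The use of a parabola followed by a separation argument, and the dependence of the multiplier on the direction, come from the theory for point functions; see Ben-Tal [2], Ben-Tal and Zowe [3] and Ioffe [6]. The finite-dimensional counterpart of Theorem 3 is recalled in [1, Theorems 2.1 and 2.2].

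## 2. Twice differentiable set functions

Sets that differ by a null set are identified. Fix $\Omega^*\in\mathscr A$ and put

$$h_\Omega=\chi_\Omega-\chi_{\Omega^*},\qquad \rho(\Omega)=\mu(\Omega\,\Delta\,\Omega^*),\qquad s=1-2\chi_{\Omega^*}.$$

Thus $h_\Omega=s\chi_{\Omega\Delta\Omega^*}$ and $\rho(\Omega)=\int s\,h_\Omega\,d\mu$. Nearness to $\Omega^*$ is measured by $\rho$. We write $\langle f,g\rangle$ for the integral of $fg$, over $X$ or over $X\times X$, and $(f\otimes g)(x,y)=f(x)g(y)$.

DEFINITION [4]. *A set function $H$ is twice differentiable at $\Omega^*$ if there are $DH\in L_1(\mu)$ and $D^2H\in L_1(\mu\times\mu)$ such that, as $\rho(\Omega)\to0$,*

$$H(\Omega)=H(\Omega^*)+\langle DH,h_\Omega\rangle+\langle D^2H,h_\Omega\otimes h_\Omega\rangle+o(\rho(\Omega)^2).$$

In [4] the quadratic term must also be $o(\rho(\Omega))$ and be continuous under weak* convergence of $\chi_\Omega$ in $L_\infty(\mu)$. We call these the *side conditions*. Our positive results do not need them, and our counterexamples satisfy them.

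Put $G_0=F$, and suppose that $G_0,\dots,G_m$ are twice differentiable at $\Omega^*$. Let $K$ be the convex cone of bounded nonnegative measurable functions on $X$. For $u\in K$ define

$$\ell_i(u)=\langle DG_i,su\rangle,\qquad q_i(u)=\langle D^2G_i,su\otimes su\rangle .$$

The definition then reads

$$G_i(\Omega^*\Delta B)=G_i(\Omega^*)+\ell_i(\chi_B)+q_i(\chi_B)+o(\mu(B)^2). \tag{2}$$

We use two standard facts of measure theory.

(a) Simple functions are dense in $L_1(\mu)$, and finite linear combinations of characteristic functions of measurable rectangles are dense in $L_1(\mu\times\mu)$.

(b) Since $\mu$ is atomless, each $C\in\mathscr A$ has measurable subsets of every measure in $[0,\mu(C)]$ (Sierpiński [8]).

LEMMA. *Let $G_0,\dots,G_m$ be twice differentiable at $\Omega^*$ and let $u,v\in K$. For small $t>0$ there are sets $\Omega_t$ with $\rho(\Omega_t)=O(t)$ and*

$$G_i(\Omega_t)=G_i(\Omega^*)+t\,\ell_i(u)+t^2\,[\ell_i(v)+q_i(u)]+o(t^2),\qquad i=0,\dots,m. \tag{3}$$

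PROOF. Take $t$ so small that $p=tu+t^2v\le1$. By (a), approximate each $s\,DG_i$ and each $(s\otimes s)D^2G_i$ within $t^3$ in $L_1$ by a step function. A common refinement gives a finite measurable partition of $X$ such that these step functions are constant on its cells $C$, respectively on the products $C\times C'$. By (b), choose $B$ with

$$\mu(B\cap C)=\int_C p\,d\mu\qquad\text{for every cell } C.$$

The differences $\chi_B-p$ and $\chi_B\otimes\chi_B-p\otimes p$ integrate to zero against the step functions, and they are at most $1$ in absolute value. Hence

$$|\ell_i(\chi_B)-\ell_i(p)|\le t^3,\qquad |q_i(\chi_B)-q_i(p)|\le t^3 .$$

Now $\ell_i(p)=t\ell_i(u)+t^2\ell_i(v)$, $\;q_i(p)=t^2q_i(u)+O(t^3)$ and $\mu(B)=\int p\,d\mu=O(t)$. So (2) gives (3) with $\Omega_t=\Omega^*\Delta B$. *Q.E.D.*

## 3. Second order optimality conditions

Let $S$ be the family of feasible sets for (1), let $\Omega^*\in S$, and let $I=\{i\ge1: G_i(\Omega^*)=0\}$. The set $\Omega^*$ is a *local minimum* if $F(\Omega)\ge F(\Omega^*)$ for all $\Omega\in S$ near $\Omega^*$. It is *regular* if some $\Omega_1$ satisfies $G_i(\Omega^*)+\langle DG_i,h_{\Omega_1}\rangle<0$ for $i=1,\dots,m$.

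For $\lambda=(\lambda_1,\dots,\lambda_m)$ put $L=F+\sum_{i=1}^m\lambda_iG_i$. We call $\lambda$ a *multiplier* if $\lambda\ge0$, $\lambda_i=0$ for $i\notin I$, and $\langle DL,h_\Omega\rangle\ge0$ for all $\Omega\in\mathscr A$. In this notation, Theorem 3 of [4] is the following statement.

ASSERTION A. *Assume that $L_1(\mu)$ is separable and that $F,G_1,\dots,G_m$ are twice differentiable, with the side conditions, at a local minimum $\Omega^*$. Let $\lambda$ be a multiplier. If $\Omega\in S$ and*

$$\langle DL,h_\Omega\rangle=0,\qquad \langle DG_i,h_\Omega\rangle<0\ \ (i\in I),\qquad \lambda_iG_i(\Omega)=0\ \ (1\le i\le m), \tag{4}$$

*then $\langle D^2L,h_\Omega\otimes h_\Omega\rangle\ge0$.*

THEOREM 1 (Zero Multiplier). *Assertion A is true when $\lambda=0$, even without separability, the side conditions or the feasibility of $\Omega$.*

PROOF. Here $L=F$. With $u=\chi_{\Omega\Delta\Omega^*}$, condition (4) says that $\ell_0(u)=0$ and $\ell_i(u)<0$ for $i\in I$. Apply the Lemma with $v=0$. For small $t$, (3) gives $G_i(\Omega_t)<0$ both for $i\in I$ and for the inactive constraints. Thus $\Omega_t$ is feasible, and

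$$0\le F(\Omega_t)-F(\Omega^*)=t^2q_0(u)+o(t^2).$$

Hence $\langle D^2L,h_\Omega\otimes h_\Omega\rangle=q_0(u)\ge0$. *Q.E.D.*

Without the restriction on $\lambda$, the assertion fails even at a regular global minimum with a unique multiplier.

EXAMPLE 1. Take Lebesgue measure on $X=[0,1]$ and $\Omega^*=[0,\frac12]$. Put $z=\mu(\Omega)-\frac12=\langle1,h_\Omega\rangle$, so that $|z|\le\rho(\Omega)$. Let $m=1$ and

$$F(\Omega)=z,\qquad G_1(\Omega)=z(2z-1)e^{3z}=-z-z^2+O(|z|^3).$$

Then $DF=1$, $D^2F=0$, $DG_1=-1$ and $D^2G_1=-1$, and the side conditions hold. A set is feasible exactly when $z\ge0$, so $\Omega^*$ is a global minimum. It is regular, with $\Omega_1=X$. Since $z$ takes both signs, the only multiplier is $\lambda_1=1$, and $DL=0$.

The set $\Omega=X$ has $G_1(X)=0$ and $\langle DG_1,h_X\rangle=-\frac12$, so it is feasible and satisfies (4). However,

$$\langle D^2L,h_X\otimes h_X\rangle=-\tfrac14<0 .$$

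The error in [4] lies in the use of equation (4) of that paper. It is derived for sets with $\lambda_iG_i(\Omega)=0$, where $F=L$. It is then applied to approximating sets at which every $G_i$ is strictly negative. The next theorem shows that the difficulty is present for every nonzero multiplier.

THEOREM 2 (Nonzero Multiplier). *Suppose that all hypotheses of Assertion A, including (4), hold for a set $\Omega$ and a multiplier with $\lambda_j>0$. Replace $G_j$ by $(1+c\rho)G_j$, where $c>0$. The feasible sets are unchanged and all the hypotheses still hold, but the conclusion fails for large $c$.*

PROOF. Since $j\in I$, we have $G_j=a+b+E$, where $a$, $b$ and $E$ are the linear term, the quadratic term and the remainder. Then

$$(1+c\rho)G_j=a+(b+c\rho a)+[E+c\rho(b+E)].$$

The bracket is $o(\rho^2)$ because $b=o(\rho)$. The term $\rho a$ is the quadratic form with integrable kernel $s\otimes DG_j$. It is weak* continuous because both factors are, and it is $o(\rho)$ because $a\to0$ as $\rho\to0$. So the new constraint is twice differentiable, satisfies the side conditions, and has first derivative $DG_j$.

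The new constraint also has the same sign as $G_j$ everywhere, so the remaining hypotheses are unaffected. But $\langle D^2L,h_\Omega\otimes h_\Omega\rangle$ changes by

$$c\,\lambda_j\,\rho(\Omega)\,\langle DG_j,h_\Omega\rangle .$$

By (4) we have $\langle DG_j,h_\Omega\rangle<0$, and hence $\rho(\Omega)>0$. The change therefore tends to $-\infty$ as $c\to\infty$. *Q.E.D.*

We now give the corrected condition. Put $J=\{0\}\cup I$, and call $u\in K$ *critical* if $\ell_i(u)\le0$ for all $i\in J$.

THEOREM 3 (Second Order Necessary Condition). *Let $F,G_1,\dots,G_m$ be twice differentiable at a local minimum $\Omega^*$, and let $u$ be critical. Then there are $\lambda_i\ge0$ $(i\in J)$, not all zero, such that*

$$\sum_{i\in J}\lambda_i\ell_i(v)\ge0\quad\text{for all }v\in K,\qquad\qquad \sum_{i\in J}\lambda_iq_i(u)\ge0. \tag{5}$$

*If $\Omega^*$ is regular, we may take $\lambda_0=1$. In that case, with $\lambda_i=0$ for $i\notin J$, the vector $(\lambda_1,\dots,\lambda_m)$ is a multiplier and $\langle D^2L,su\otimes su\rangle\ge0$.*

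PROOF. No $v\in K$ satisfies $\ell_i(v)+q_i(u)<0$ for all $i\in J$. Otherwise (3) would make $\Omega_t$ feasible, with $F(\Omega_t)<F(\Omega^*)$, for all small $t$. So the convex set

$$\{(\ell_i(v)+q_i(u))_{i\in J}: v\in K\}\subset\mathbb R^J$$

misses the open negative orthant. A hyperplane separating the two gives $\lambda_i\ge0$, not all zero, with

$$\sum_{i\in J}\lambda_i\,[\ell_i(v)+q_i(u)]\ge0\qquad\text{for all } v\in K.$$

Taking $v=0$ gives the second inequality of (5). Replacing $v$ by $nv$, dividing by $n$ and letting $n\to\infty$ gives the first.

If $\Omega^*$ is regular, then $v=\chi_{\Omega_1\Delta\Omega^*}$ has $\ell_i(v)<0$ for all $i\in I$. The first inequality then rules out $\lambda_0=0$, and we divide by $\lambda_0$. Taking $v=\chi_{\Omega\Delta\Omega^*}$ for arbitrary $\Omega$ shows that the result is a multiplier. *Q.E.D.*

COROLLARY. *Let $F,G_1,\dots,G_m$ be twice differentiable at a regular local minimum $\Omega^*$ with a unique multiplier $\lambda$. Then $\langle D^2L,h_\Omega\otimes h_\Omega\rangle\ge0$ for every $\Omega\in\mathscr A$ such that*

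$$\langle DL,h_\Omega\rangle=0,\qquad \langle DG_i,h_\Omega\rangle\le0\ \text{ and }\ \lambda_i\langle DG_i,h_\Omega\rangle=0\quad(i\in I).$$

PROOF. These conditions give $\langle DF,h_\Omega\rangle=0$, so $u=\chi_{\Omega\Delta\Omega^*}$ is critical. The multiplier supplied by Theorem 3 must be $\lambda$. *Q.E.D.*

REMARKS. (i) Taking $v=u$ in (5) shows that $\lambda_i\ell_i(u)=0$ for all $i\in J$. If $\ell_i(u)<0$ for every $i\in I$, only $\lambda_0$ can be nonzero. Thus Theorem 3 contains Theorem 1.

(ii) In Theorem 3 the multiplier must be allowed to depend on $u$. The following example is modelled on those of Arutyunov and Anitescu for point functions (see [1, Example 3.1]). Take Lebesgue measure on $[0,4]$ and $\Omega^*=[2,3]$. Put

$$a=\mu(\Omega\cap[0,1]),\qquad b=\mu(\Omega\cap[1,2]),\qquad z=\mu(\Omega\cap[2,4])-1,$$

$$F=z,\qquad G_1=a(b-a)-z,\qquad G_2=b(a-b)-z.$$

One of $a(b-a)$ and $b(a-b)$ is nonnegative, so $z\ge0$ on $S$ and $\Omega^*$ is a global minimum. It is regular, with $\Omega_1=[2,4]$, and the multipliers are the $\lambda\ge0$ with $\lambda_1+\lambda_2=1$. All the $\ell_i$ vanish at $\chi_{[0,1]}$ and at $\chi_{[1,2]}$, where the quadratic form of $L$ equals $-\lambda_1$ and $-\lambda_2$ respectively. No multiplier serves both directions.

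The sufficient conditions [4, Theorems 4 and 5] are not affected by the error. For completeness we include their usual direct proof.

THEOREM 4 (Sufficient Conditions). *Let $\Omega^*\in S$ and $\gamma>0$, and let $\lambda\ge0$ satisfy $\lambda_iG_i(\Omega^*)=0$ for $i=1,\dots,m$. Suppose that one of the following holds.*

(i) *$L(\Omega)=L(\Omega^*)+\langle DL,h_\Omega\rangle+o(\rho(\Omega))$, and $\langle DL,h_\Omega\rangle\ge\gamma\rho(\Omega)$ for $\Omega\in S$ near $\Omega^*$.*

(ii) *$L$ is twice differentiable at $\Omega^*$, and $\langle DL,h_\Omega\rangle\ge0$ and $\langle D^2L,h_\Omega\otimes h_\Omega\rangle\ge\gamma\rho(\Omega)^2$ for $\Omega\in S$ near $\Omega^*$.*

*Then $F(\Omega)\ge F(\Omega^*)+\frac\gamma2\rho(\Omega)^k$ for $\Omega\in S$ near $\Omega^*$, where $k=1$ in case* (i) *and $k=2$ in case* (ii).

PROOF. On $S$ we have $F\ge L$, with equality at $\Omega^*$. Hence, for $\Omega\in S$ near $\Omega^*$,

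$$F(\Omega)-F(\Omega^*)\ge L(\Omega)-L(\Omega^*)\ge\gamma\rho(\Omega)^k+o(\rho(\Omega)^k).\qquad\textit{Q.E.D.}$$

## References

[1] R. Behling, G. Haeser, A. Ramos and D. S. Viana, "On a conjecture in second-order optimality conditions", arXiv:1706.07833 (2017).

[2] A. Ben-Tal, "Second-order and related extremality conditions in nonlinear programming", *J. Optim. Theory Appl.* 31 (1980), 143–165.

[3] A. Ben-Tal and J. Zowe, "A unified theory of first and second order conditions for extremum problems in topological vector spaces", *Math. Programming Stud.* 19 (1982).

[4] J. H. Chou, W.-S. Hsia and T.-Y. Lee, "Second order optimality conditions for mathematical programming with set functions", *J. Austral. Math. Soc. Ser. B* 26 (1985), 284–292.

[5] S. Dorosiewicz, "Optimization problems for set functions", *Int. J. Math. Math. Sci.* 26 (2001), 371–383.

[6] A. D. Ioffe, "Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality", *SIAM J. Control Optim.* 17 (1979), 266–288.

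[7] R. J. T. Morris, "Optimal constrained selection of a measurable subset", *J. Math. Anal. Appl.* 70 (1979), 546–562.

[8] W. Sierpiński, "Sur les fonctions d'ensemble additives et continues", *Fund. Math.* 3 (1922), 240–246.
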